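# Short Proofs of Sample Efficiency and Error Bounds for Mixed Synthetic Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed Synthetic Nearest Neighbors (MSNN), introduced by Luo and Zhang (2026), estimates a counterfactual entry from anchor submatrices whose columns may carry different treatments. Its central guarantee gives the expected number of row-disjoint anchor submatrices under completely random assignment, for both MSNN and its predecessor SNN. In this work, we prove that theorem with one union bound, which factors into a row part and a column part. The proof covers both estimators at once, uses no auxiliary result, and gives an explicit inequality for all values of the parameters. We also give a short direct proof of the companion finite-sample error bound, after correcting misprints in its hypotheses.

## 1. Introduction

Causal matrix completion treats unobserved potential outcomes as missing entries of a low-rank matrix. Synthetic Nearest Neighbors (SNN; Agarwal et al., 2023) estimates one such entry by regression on fully observed anchor submatrices. When the treatment of interest is rare, few anchors exist. Luo and Zhang (2026), cited below as [LZ], allow each anchor column to have its own treatment level and show that this greatly increases the supply of anchors.

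We focus on the theorem that quantifies this gain, Theorem 4.8 of [LZ], which that paper singles out as its principal theoretical result. The expected number of valid anchors is easy to compute. The challenge is that the estimator can only combine anchors with disjoint rows, so one must show that overlaps are negligible. The proof in [LZ] has three stages:

- It bounds the independence number of a conflict graph through the Caro–Wei, Jensen and Cauchy–Schwarz inequalities.
- It computes the expected number of overlapping pairs, separately for each estimator.
- It splits the resulting double sums into three ranges and bounds them by Bessel functions.

We replace these stages with one observation. Given a valid anchor, the probability that an overlapping anchor is valid is at most a product, with one fixed weight for each new row and another for each new column. The two sparsity conditions of [LZ] say precisely that these weights are small in total. Our contributions are the following.

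1. We prove the sample-efficiency theorem at full strength and in non-asymptotic form (Theorem 4.8). The whole proof is Appendix B.2, which depends only on the definitions in Sections 3.1 and 4.3.
2. We prove the finite-sample error bound, with a smaller error term, from a short matrix inequality (Theorem 4.5). We do not use the SNN theorems from which [LZ] deduces it. The same estimates show that the accompanying normality theorem holds vacuously (Proposition 4.6).

## 2. Preliminaries

Rows are indexed by $[m]$, columns by $[n]$, and treatment levels by a finite set $\mathcal L$. Entry $(a,b)$ receives treatment $D_{ab}\in\{0\}\cup\mathcal L$. If $D_{ab}\neq0$ we observe $\tilde Y_{ab}=Y_{ab}^{(D_{ab})}$, and otherwise the entry is missing. A target entry $(i,j)$ and a target level $d$ are fixed throughout.

We write $\|\cdot\|$ for the Euclidean or operator norm and $s_l(\cdot)$ for the $l$-th largest singular value, taken to be zero beyond the rank.

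**Assumptions.** The outcome model is that of [LZ]. It is needed only in Sections 4.1 and 4.2. Let $\mathcal E$ denote the latent factors together with $\boldsymbol D$.

**Assumption 2.1** (Low rank with shared row factors). For all $a,b,d'$,
$$Y_{ab}^{(d')}=A_{ab}^{(d')}+\epsilon_{ab}^{(d')},\qquad A_{ab}^{(d')}=\langle u_a,v_b^{(d')}\rangle,\qquad \mathbb E[\epsilon_{ab}^{(d')}\mid\mathcal E]=0 .$$

**Assumption 2.2** (Linear span inclusion). For a universal constant $\mu$, each row factor lies in the span of any $\mu$ other row factors.

### 2.1 Identification

If $R\subseteq[m]\setminus\{i\}$ has at least $\mu$ elements, then $u_i=\sum_{a\in R}\beta_au_a$ for some $\beta$. Taking inner products gives
$$A_{ib}^{(d')}=\sum_{a\in R}\beta_aA_{ab}^{(d')}\qquad\text{for all } b \text{ and } d'. \tag{1}$$

## 3. SNN and MSNN: A Common Description

### 3.1 Anchor rows and columns

Let $\Lambda$ be the set of levels permitted in anchor columns: $\Lambda=\{d\}$ for SNN and $\Lambda=\mathcal L$ for MSNN. For $R\subseteq[m]\setminus\{i\}$, we say that

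- column $j$ *fits* $R$ if $D_{aj}=d$ for all $a\in R$;
- a column $b\ne j$ *fits* $R$ if $D_{ib}\in\Lambda$ and $D_{ab}=D_{ib}$ for all $a\in R$.

A *block* is a pair $(R,C)$ with $R\subseteq[m]\setminus\{i\}$ and $C\subseteq[n]\setminus\{j\}$. It is *valid* if every column in $C\cup\{j\}$ fits $R$. The valid blocks are the pairs $(\mathrm{AR},\mathrm{AC})$ of [LZ] when $\Lambda=\{d\}$, and the pairs $(\mathrm{MAR},\mathrm{MAC})$ when $\Lambda=\mathcal L$.

### 3.2 The estimator

From $\boldsymbol D$ one selects valid blocks $(R_k,C_k)$, $k\in[K]$, with pairwise disjoint row sets. Put $r_k=|R_k|$ and $c_k=|C_k|$. Given a scale $f(d')>0$ for each level, define
$$S_k=\Big[\frac{\tilde Y_{ab}}{f(D_{ib})}\Big]_{a\in R_k,\,b\in C_k},\qquad q_k=\Big[\frac{\tilde Y_{ib}}{f(D_{ib})}\Big]_{b\in C_k},\qquad x_k=[\tilde Y_{aj}]_{a\in R_k}.$$
Let $M_k=\mathbb E[S_k\mid\mathcal E]$ and $\rho_k=\operatorname{rank}M_k$. With the singular value decomposition $S_k=\sum_l\hat\tau_l\hat u_l\hat v_l^\top$, the estimator is
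$$T_k=\sum_{l\le\rho_k}\hat\tau_l^{-1}\hat u_l\hat v_l^\top,\qquad \hat A_{ij}^{(d)}=\frac1K\sum_{k=1}^Kx_k^\top T_kq_k ,$$
where terms with $\hat\tau_l=0$ are omitted. We write $\tilde\beta_k$ for the projection onto $\operatorname{Col}(M_k)$ of the vector $\beta$ in (1) with $R=R_k$.

## 4. Theoretical results

### 4.1 Additional assumptions

The following hold conditionally on $\mathcal E$, with universal positive constants $\sigma,\kappa_0,\kappa_1,\kappa_2$. The symbol $\lesssim$ hides only universal constants.

**Assumption 4.1** (Bounded means and sub-gaussian noise). We have $|A_{ab}^{(d')}|\le f(d')$. The noise variables are independent, with standard deviations $\sigma_{ab}^{(d')}\le\sigma f(d')$ and $\|\epsilon_{ab}^{(d')}\|_{\psi_2}\le\kappa_0\sigma_{ab}^{(d')}$.

**Assumption 4.2** (Well balanced spectra). For each $k$, $s_{\rho_k}(M_k)\ge\kappa_1s_1(M_k)$ and $\|M_k\|_F^2\ge\kappa_2r_kc_k$.

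**Assumption 4.3** (Subspace inclusion). For each $k$, $\mathbb E[x_k\mid\mathcal E]\in\operatorname{Col}(M_k)$.

*Remark 4.4.* [LZ] takes these assumptions from the theory of SNN, and we have corrected three misprints (compare Agarwal et al., 2026, Assumptions 4–7). None affects Theorem 4.8.

1. The printed definition of $\mathcal E$ contains the noise where $\boldsymbol D$ is meant.
2. The printed spectral assumption has an upper bound on $s_1(M_k)$ in place of the lower bound on $\|M_k\|_F^2$. A lower bound is necessary. Take $K=1$, $f\equiv1$, $u_a\equiv1$, $v_j=1$, $v_b=t>0$ on anchor columns, and standard Gaussian noise. As $t\to0$ the estimate converges to a variable symmetric about $0$, although the target is $1$. The claimed bound does not depend on $t$ and vanishes as $r_1=c_1\to\infty$.
3. Subspace inclusion is stated in [LZ] but omitted from the list of hypotheses of its Theorem 4.5. It is also necessary. Take no noise, $u_a=(1,z_a)$ with distinct $z_a\in[-1,1]$, $v_j=(0,1)$, and $v_b=(1,0)$ on anchor columns. The estimate is then an average of the anchor values $z_a$, whatever the target $z_i$ is.

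### 4.2 Finite-sample bound and asymptotic normality

**Theorem 4.5** (Finite-sample error bound). *Let Assumptions 2.1, 2.2 and 4.1–4.3 hold. Suppose that $r_k\ge\mu$ for all $k$ and $K=o(\min_k(r_kc_k)^{10})$. Then, conditionally on $\mathcal E$,*
$$\hat A_{ij}^{(d)}-A_{ij}^{(d)}=f(d)\cdot O_p\Bigg(\frac1K\bigg\{\sum_ke_k+\Big[\sum_k\|\tilde\beta_k\|^2\Big]^{1/2}\bigg\}\Bigg),$$
*where*
$$e_k=\sqrt{\frac{\rho_k}{c_k}}+\frac{\rho_k\min\{1,\|\tilde\beta_k\|_1\}}{\sqrt{\min\{r_k,c_k\}}}.$$

The proof is in Appendix B.1. Theorem 4.5 of [LZ] has, in place of $\sum_ke_k$, the quantity
$$\mathrm{error}=\sum_k\Bigg(\frac{\rho_k^{1/2}}{c_k^{1/4}}+\frac{\rho_k^{3/2}\|\tilde\beta_k\|_1\log^{1/2}(r_kc_k)}{\sqrt{\min\{r_k,c_k\}}}\Bigg).$$
The condition on $K$ forces $\min_kr_kc_k\to\infty$. Hence eventually $\sum_ke_k\le\mathrm{error}$, and their bound follows.

Theorem 4.6 of [LZ] asserts asymptotic normality in the same setting under four further conditions. The fourth is $f(d)\cdot\mathrm{error}=o(\tilde\sigma)$, where
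$$\tilde\sigma^2=\sum_k\sum_{a\in R_k}\big(\tilde\beta_{k,a}\,\sigma_{aj}^{(d)}\big)^2 .$$

**Proposition 4.6.** *In the setting of Theorem 4.5, $\tilde\sigma=O(f(d)\cdot\mathrm{error})$.*

The proof is in Appendix B.1.

*Remark 4.7.* Since $\mathrm{error}>0$, the fourth condition is never met under these assumptions, and the normality theorem is vacuously true. A different normality theorem, for SNN, is given by Agarwal et al. (2026).

### 4.3 Sample efficiency

Suppose now that the assignment is missing completely at random (MCAR): the $D_{ab}$ are i.i.d., with $\mathbb P(D_{ab}=d')=p_{d'}>0$ for $d'\in\mathcal L$. Put
$$p_{\max}=\max_{d'\in\mathcal L}p_{d'},\qquad\gamma=\sum_{d'\in\mathcal L}(p_{d'}/p_{\max})^{r+1}.$$
Consider only blocks with $|R|=r$ and $|C|=c$, where $1\le r<m$ and $1\le c<n$. Let $K_{\rm SNN}(d)$ and $K_{\rm MSNN}(d)$ be the largest number of valid blocks with pairwise disjoint row sets, for the two choices of $\Lambda$.

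**Theorem 4.8** (Expected number of subgroups). *For any $\alpha\in[0,1]$, put*
$$\delta=mr\,p_d\,p_{\max}^{\alpha c}+nc\,\gamma\,p_{\max}^{(1-\alpha)r+1+\alpha}.$$
*Then both ratios*
$$\frac{\mathbb E[K_{\rm SNN}(d)]}{\binom{m-1}{r}\binom{n-1}{c}\,p_d^{\,rc+r+c}}\qquad\text{and}\qquad\frac{\mathbb E[K_{\rm MSNN}(d)]}{\binom{m-1}{r}\binom{n-1}{c}\,\gamma^c\,p_d^{\,r}\,p_{\max}^{(r+1)c}}$$
*lie in $[\,2-e^{\delta},\,1\,]$.*

The proof is in Appendix B.2. The sparsity conditions of [LZ] state that the two terms of $\delta$ are $o(1)$ for some $\alpha\in(0,1)$. The interval is then $[1-o(1),1]$, which is their Theorem 4.8. Since our inequality has no hidden constants, $r$, $c$, $\alpha$ and $\mathcal L$ may all vary with $m$ and $n$. Dividing the two estimates gives the gain of MSNN over SNN.

**Corollary 4.9** ([LZ], Corollary 4.10). *If $\delta=o(1)$, then*
$$\frac{\mathbb E[K_{\rm MSNN}(d)]}{\mathbb E[K_{\rm SNN}(d)]}=(1+o(1))\Big[\sum_{d'\in\mathcal L}(p_{d'}/p_d)^{r+1}\Big]^c .$$

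## 5. Conclusions and Future work

The sample-efficiency theorem holds because, under its sparsity conditions, a valid block is unlikely to share a row with any other. A union bound is enough to show this. The error bound follows from an elementary estimate for the truncated pseudo-inverse. The counting argument relies on the independence of the columns of $\boldsymbol D$, and it would be interesting to extend it to assignments that depend on the latent factors.

## Impact Statement

This work concerns proofs for an existing estimator. Proposition 4.6 indicates that confidence intervals for MSNN need a justification other than Theorem 4.6 of [LZ].

## References

Agarwal, A., Dahleh, M., Shah, D., and Shen, D. Causal matrix completion. *Conference on Learning Theory*, 2023. Full version: arXiv:2109.15154.

Agarwal, A., Dahleh, M., Shah, D., and Shen, D. Synthetic nearest neighbors: Extending synthetic controls for matrix completion with missing not at random data. arXiv:2609.13586, 2026.

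Agarwal, A., Shah, D., and Shen, D. On model identification and out-of-sample prediction of principal component regression: Applications to synthetic controls. arXiv:2010.14449, 2020a.

Agarwal, A., Shah, D., and Shen, D. Synthetic interventions. arXiv:2006.07691, 2020b.

Janson, S., Łuczak, T., and Ruciński, A. *Random Graphs*. Wiley, 2000.

[LZ] Luo, M. and Zhang, Z. Causal matrix completion under multiple treatments via mixed synthetic nearest neighbors. arXiv:2603.11942, 2026.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wedin, P.-Å. Perturbation theory for pseudo-inverses. *BIT*, 13:217–232, 1973.

## Appendix A. Related Works

The estimator, the sparsity conditions and the asymptotic form of Theorem 4.8 are due to [LZ], and we know of no other proof of that theorem. Bounding a packing number below by the number of isolated copies is a classical device for random graphs (see Janson et al., 2000, Chapter 3), and the related deletion inequality appears in passing in the appendix of [LZ]. Their Lemma C.3 moves powers of $p_{\max}^\alpha$ between rows and columns to handle one range of a double sum, and our two weights come from that step. We make the transfer in each column, before any summation. This removes the exact pair counts, the division into ranges, and the distinction between SNN and MSNN.

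For the error bound, [LZ] rescales the data and invokes Theorem 2 of Agarwal et al. (2023), which builds on the analysis of principal component regression by Agarwal et al. (2020a,b). We take from that line of work the projected coefficient $\tilde\beta$, the idea of bounding its norm through the spectrum, and the separation of the target-column noise as the leading term. Lemma B.1 is a standard kind of perturbation estimate, in the style of Wedin (1973). Agarwal et al. (2026) give a newer bound for SNN with one block (their Theorem 1) and a condition for one anchor to exist under MCAR (their Corollary 1). Their bound has polynomially small failure probability and contains a fourth-root term. Ours has no such term but, like that of [LZ], is an $O_p$ statement. Our comparison with that article concerns its statements only.

## Appendix B. Proofs

### B.1 Proof of the finite-sample bound

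We use three textbook facts. The first is Weyl's inequality, $|s_l(M+Z)-s_l(M)|\le\|Z\|$. The other two concern an $r\times c$ matrix $Z$ with independent mean-zero entries of $\psi_2$-norm at most $\nu$. For unit vectors $y,z$ and $t>0$,
$$\mathbb P\big(|y^\top Zz|>t\big)\le2e^{-\kappa t^2/\nu^2},\qquad \mathbb P\big(\|Z\|>\kappa'\nu(\sqrt r+\sqrt c+t)\big)\le2e^{-t^2},\tag{2}$$
with absolute constants $\kappa,\kappa'>0$ (Vershynin, 2018, Theorems 2.6.3 and 4.4.5). In particular $\mathbb E\|Z\|\lesssim\nu(\sqrt r+\sqrt c)$.

**Lemma B.1.** *Let $M$ have rank $\rho\ge1$ and put $\tau=s_\rho(M)$. Suppose $S=M+Z$ satisfies $s_\rho(S)\ge\tau/2$, and form $T$ from $S$ as in Section 3.2. Then $\|T\|\le2/\tau$, and every $\beta\in\operatorname{Col}(M)$ satisfies*
$$\|TM^\top\beta-\beta\|\le4\|Z\|\,\|\beta\|/\tau .$$

*Proof.* We have $\|T\|=1/s_\rho(S)\le2/\tau$. The matrix $P=TS^\top$ projects onto the top $\rho$ left singular vectors of $S$, and
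$$\beta-TM^\top\beta=(I-P)\beta+TZ^\top\beta .$$
The last term has norm at most $2\|Z\|\|\beta\|/\tau$. So does $(I-P)\beta$, because $\beta=Mw$ with $\|w\|\le\|\beta\|/\tau$, and $\|(I-P)M\|\le s_{\rho+1}(S)+\|Z\|\le2\|Z\|$. ∎

**Proof of Theorem 4.5.** Condition on $\mathcal E$ and rescale so that $f(d)=1$. Fix $k$ and drop it from the notation. Equation (1) and Assumption 4.3 give
$$S=M+Z,\qquad q=M^\top\tilde\beta+\eta,\qquad x=\bar x+\xi,\qquad A_{ij}^{(d)}=\bar x^\top\tilde\beta .$$
The means $M$, $M^\top\tilde\beta$ and $\bar x$ have entries in $[-1,1]$. The entries of $Z,\eta,\xi$ are independent and centered, with variance at most $\sigma^2$ and $\psi_2$-norm at most $\kappa_0\sigma$.

Assumption 4.2 gives $\tau:=s_\rho(M)\gtrsim\sqrt{rc/\rho}$. Since $\tilde\beta\in\operatorname{Col}(M)$,
$$\|\tilde\beta\|\le\frac{\|M^\top\tilde\beta\|}{\tau}\le\frac{\sqrt c\,\min\{1,\|\tilde\beta\|_1\}}{\tau}\lesssim\sqrt{\rho/r}\,\min\{1,\|\tilde\beta\|_1\}.\tag{3}$$

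The error of this block is $x^\top Tq-A_{ij}^{(d)}=\xi^\top\tilde\beta+\Delta$, where
$$\Delta=x^\top(TM^\top\tilde\beta-\tilde\beta)+x^\top T\eta .$$
Let $G$ be the event $s_\rho(S)\ge\tau/2$. On $G$, Lemma B.1 bounds the first term in absolute value by $4\|x\|\|Z\|\|\tilde\beta\|/\tau$. Given $(S,x)$, the second term is centered, with standard deviation at most $2\sigma\|x\|/\tau$ on $G$. Now $x$ and $Z$ are independent and $\mathbb E\|x\|\lesssim\sqrt r$, so (2) and (3) give
$$\mathbb E\big[|\Delta|\mathbf 1_G\big]\lesssim\frac{\sqrt r}{\tau}\Big((\sqrt r+\sqrt c)\|\tilde\beta\|+1\Big)\lesssim e_k.\tag{4}$$

To bound $\mathbb P(G^{\mathsf c})$, let $U_0$ and $V_0$ hold the top $\rho$ left and right singular vectors of $M$. Then
$$s_\rho(S)\ge s_\rho(U_0^\top SV_0)\ge\tau-\|U_0^\top ZV_0\|.$$
Thus $G$ fails only if one of the $\rho^2$ entries of $U_0^\top ZV_0$ exceeds $\tau/(2\rho)$ in absolute value. By Assumption 2.2, any $\mu$ row factors span all the others, so $\rho\le\mu$. The first bound in (2) therefore gives
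$$\mathbb P(G^{\mathsf c})\le2\mu^2e^{-\Omega(rc)}\lesssim(rc)^{-10}.$$
By the condition on $K$, all the events $G_k$ hold with probability $1-o(1)$.

Finally,
$$K\big(\hat A_{ij}^{(d)}-A_{ij}^{(d)}\big)=\sum_k\xi_k^\top\tilde\beta_k+\sum_k\Delta_k .$$
The row sets are disjoint, so the first sum is centered with variance at most $\sigma^2\sum_k\|\tilde\beta_k\|^2$. The second sum is $O_p(\sum_ke_k)$ by (4) and Markov's inequality. ∎

**Proof of Proposition 4.6.** By (3), $\|\tilde\beta_k\|\lesssim e_k$. Hence
$$\tilde\sigma\le\sigma f(d)\sum_k\|\tilde\beta_k\|\lesssim f(d)\sum_ke_k,$$
and eventually $\sum_ke_k\le\mathrm{error}$. ∎

### B.2 Proof of sample efficiency

**Proof of Theorem 4.8.** Take either choice of $\Lambda$. Let $K$ be the corresponding maximum and $N$ the number of valid blocks. Write $p=p_{\max}$.

A column $b\ne j$ fits a given set of $r$ rows with probability $Q=\sum_{d'\in\Lambda}p_{d'}^{r+1}\le\gamma p^{r+1}$. Hence
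$$\mathbb EN=\tbinom{m-1}{r}\tbinom{n-1}{c}\,p_d^{\,r}\,Q^c,$$
which is the denominator in the theorem. The upper bound follows from $K\le N$.

Call a valid block *isolated* if it shares no row with another valid block. Isolated blocks have disjoint row sets, so $K$ is at least their number. It therefore suffices to show that each block $(R,C)$, conditioned on being valid, fails to be isolated with probability at most $e^\delta-1$.

The conditioning constrains each column separately, so the columns remain independent. Put
$$g=p_d\,p^{\alpha c},\qquad h=\gamma\,p^{\,r+1-\alpha(r-1)},\qquad\text{so that}\qquad\delta=mrg+nch .$$
Let $(R',C')$ share a row with $(R,C)$, so that it has $s=|R'\setminus R|\le r-1$ new rows. The conditional probability that a column fits $R'$ is

- $p_d^{\,s}$ for column $j$;
- at most $p^s\le p^{\alpha s}$ for $b\in C'\cap C$, since $s$ new entries must equal $D_{ib}$;
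- $Q\le h\,p^{\alpha(r-1)}\le h\,p^{\alpha s}$ for $b\in C'\setminus C$.

Each of the $c$ columns of $C'$ supplies a factor $p^{\alpha s}$. Multiplying,
$$\mathbb P\big((R',C')\text{ valid}\,\big|\,(R,C)\text{ valid}\big)\le g^{|R'\setminus R|}\,h^{|C'\setminus C|}.\tag{5}$$

Every set $R'$ arises from $R$ by keeping each row or replacing it with one of at most $m$ rows outside $R$. The same holds for columns. So the right side of (5), summed over all blocks, is at most
$$(1+mg)^r(1+nh)^c\le e^\delta .$$
The block $(R,C)$ itself contributes $1$ to this sum. By the union bound, the conditional probability that another valid block shares a row with it is at most $e^\delta-1$. Therefore $\mathbb EK\ge(2-e^\delta)\,\mathbb EN$. ∎
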